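# Integration–Based Regression under Symmetry Alone: Nearly Optimal Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

This paper constructs a randomized, integration–based estimator of the $d$ coefficients of a linear regression from $n$ i.i.d. observations. The only statistical assumption is that the errors are nonzero and conditionally symmetric. No moments, densities, bounds or model of the heteroskedasticity are needed. Measured against each observation's own noise, the error in the fitted values is of order $\sqrt{d/n}$ up to a power of $\log n$, uniformly over all such distributions. Apart from the logarithms this rate is optimal. A fraction $\epsilon$ of gross errors adds a term of order $d\epsilon$, with the same logarithms. The number of arithmetic operations is polynomial in $n$, $d$ and an upper bound on the logarithm of the numerical range of the data. That range does not enter the error bound. By contrast, no least squares or least absolute deviations estimator with regressor–dependent weights is uniformly consistent, even for $d=2$.

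## 1. Introduction

This paper presents a regression estimator that copes with arbitrary leverage and arbitrary heteroskedasticity at once, provided that the errors are conditionally symmetric. Its starting point is Jun, Pinkse, and Wan (2010), henceforth JPW. They noticed that a symmetric population objective function locates the true coefficient vector as the mean of a quasi–posterior, so that integration can take the place of optimization.

Their work leaves three difficulties. The quasi–posterior depends on a scale constant that the user must supply. The cost of integrating it is not controlled as the number of regressors grows. And the theory concerns one fixed distribution, which must have a smooth unimodal error density and satisfy conditions on how that density varies with the regressors. We ask how much can be achieved from symmetry alone, at a cost that is polynomial in the dimension.

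Let $y=x^\top\theta_0+u$ with $x\in\mathbb R^d$. If nothing is known about the scale of $u$, the natural yardstick for the error in a fitted value is the noise in the same observation. We therefore use the loss

$$\Delta(\theta)=\mathbb E\,\frac{|x^\top(\theta-\theta_0)|}{|x^\top(\theta-\theta_0)|+|u|},\tag{1}$$

where $(x,u)$ is a new, uncontaminated observation. Suppose that $u$ is nonzero and symmetric given $x$, and that each observation is replaced by a gross error with unknown probability $\epsilon$. Our main result is that

$$\Delta(\hat\theta)\le C\log^{12}n\,\Big(\sqrt{d/n}+d\epsilon\Big)\tag{2}$$

with probability at least $1-1/n$, for an absolute constant $C$. The estimator needs one input, an upper bound $B$ on the logarithm of the numerical range of the data. Its running time is polynomial in $n$, $d$ and $B$, and (2) does not deteriorate however large $B$ is.

The construction has two main parts. The first is a log–concave quasi–posterior that *scales itself*: each residual is divided by the current posterior standard deviation of its fitted value. On its own this has an error that grows with the logarithm of the ratio between the width of the prior and the noise. That ratio is unbounded over our model, and it can differ enormously between directions. The second part removes the dependence. Under symmetry, an observation can be used again and again without revealing the sign of its error, until the working precision reaches the size of that error. We show that this allows any number of scales to be crossed with a sample that is nearly linear in $d$.

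| Method | Errors | Regressors | Polynomial in $d$ | Guarantee |
|---|---|---|---|---|
| Rousseeuw and Hubert (1999) | median zero | arbitrary | not known | residual signs |
| JPW | symmetric unimodal density | no moments needed | not shown | $\sqrt n$–normal at a fixed law |
| Chen et al. (2021) | common scale bound, random outliers | bounded | yes | error in units of that bound |
| Diakonikolas, Park, and Tzamos (2021) | zero with probability above $1/2$ | spanning | yes | exact recovery, $n$ of order $d^3$ |
| Compton and Schramm (2026) | symmetric unimodal, unequal variances | restricted | yes | nearly optimal in their model |
| This paper | symmetric, nonzero | arbitrary | yes | (2) |

TABLE 1. Closest earlier results.

Table 1 lists the closest work. The deepest regression estimator of Rousseeuw and Hubert (1999) controls the proportion of wrongly signed residuals under any design, by a Vapnik–Chervonenkis (VC) argument. Its known exact algorithms take time exponential in $d$. Diakonikolas, Park, and Tzamos (2021) handle general designs by normalizing the regressors before applying least absolute deviations. Theorem 3 shows that no such normalization suffices here. The guarantees of Compton and Schramm (2026) can be sharper than (2) under their additional conditions. Feasible generalized least squares (Robinson, 1987; Baby et al., 2023) estimates a variance function, which cannot be done uniformly over our model. We know of no earlier polynomial–time estimator shown to be uniformly consistent over this model, at any rate.

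Several tools are borrowed. The analysis of the quasi–posterior follows that of exponential weights on a convex set (Hazan, Agarwal, and Kale, 2007), and log–concave updates with corrupted data appear in Paes Leme, Podimata, and Schneider (2022). Averages of randomly perturbed optimizers come from Kalai and Vempala (2005) and Abernethy et al. (2014). Adding noise so that data can be reused is the theme of Dwork et al. (2015). The pilot step is a sign argument in the manner of Hartigan (1969), and the final selection is in the manner of Yatracos (1985).

The result is theoretical, since the logarithmic factor and the degree of the polynomial are large. Unlike JPW, we obtain no limit distribution, no equivariance, and no breakdown point near one half.

Section 2 defines the estimator and section 3 states its error bound. Sections 4, 5 and 6 discuss robustness, scaling and computation. All proofs are in the appendices.

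## 2. Estimator

Write $\|v\|_A=(v^\top Av)^{1/2}$. The *half–width* of an ellipsoid $\{\theta:\|\theta-c\|_A\le1\}$ is the function $h(x)=\|x\|_{A^{-1}}$. For a sufficiently large absolute integer $C_0$, set

$$L=\lceil100\log_2n\rceil,\quad N=C_0dL^4,\quad J=C_0L^4,\quad \gamma=n^{-4},\quad\Lambda=n^7,\quad\beta=n^{-18},\quad\delta=n^{-28}.$$

Let $\psi(v)=\operatorname{sgn}(v)\min\{1,\log(1+|v|)/L\}$ and $\rho(v)=\int_0^v\psi$. The function $\rho$ is even, convex and 1–Lipschitz. At each appearance, $U$ is a new uniform draw from $[1/2,1]$.

**Integration step.** The input is an ellipsoid $\mathcal E$ with half–width $h$, and $m$ observations. Let $\mu_0$ be uniform on $\mathcal E$. If $\mu_i$ has mean $\bar\theta_i$ and covariance matrix $\Sigma_i$, compute approximations with

$$\|\tilde\theta_i-\bar\theta_i\|_{\Sigma_i^{-1}}\le1,\qquad\Sigma_i\preceq\tilde\Sigma_i\preceq4\Sigma_i.\tag{3}$$

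With $\eta=\sqrt{d/m}$, define recursively

$$\mu_i(d\theta)\propto\exp\Big\{-\eta\,\rho\Big(\frac{y_i-x_i^\top\theta}{s_i}\Big)\Big\}\mu_{i-1}(d\theta),\qquad s_i=\|x_i\|_{\tilde\Sigma_{i-1}}+\delta h(x_i).\tag{4}$$

The output is $(\tilde\theta_I,\tilde\Sigma_I)$, where $I$ is uniform on $\{0,\dots,m-1\}$.

**Localization step.** The input is a radius $R$ and $N$ observations. Observation $i$ is given the grid $\mathcal G_i=\{2^{r_i+jL}:j\in\mathbb Z\}$, where the $r_i$ are independent and uniform on $\{1,\dots,L\}$.

The state consists of weights $w_i$, working responses $\tilde y_i$ and a convex set $K$. Initially $w_i=\tilde y_i=0$, $K=\{\|\theta\|\le2R\}$, and all observations are *active*. Each state determines

$$V(\theta)=\sum_iw_i|\tilde y_i-x_i^\top\theta|,\qquad M=R^{-2}I+\sum_iw_i^2x_ix_i^\top,\qquad\zeta=\frac{\sqrt\tau}{L}M^{1/2}g,$$

where $g$ is standard normal and $\tau-1$ is an independent standard exponential. Let $\theta(z)$ maximize $z^\top\theta-V(\theta)$ over $K$. Integrating over $\zeta$ only, put

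$$\bar\theta=\mathbb E\,\theta(\zeta),\qquad H=\partial_z\,\mathbb E\,\theta(z+\zeta)\big|_{z=0}.$$

Repeat the following.

1. Compute $\tilde\theta$ with $\|\tilde\theta-\bar\theta\|_M\le1$. Intersect $K$ with $\mathcal E=\{\theta:\|\theta-\tilde\theta\|_M\le\Lambda\}$.
2. For the new $K$, compute $S$ with $H+L^3M^{-1}\preceq S\preceq2(H+L^3M^{-1})$. Let $w_i^+$ be the largest element of $\mathcal G_i$ with $w_i^+\|x_i\|_S\le1$. If no active $i$ has $w_i^+>w_i$, stop and output $\mathcal E$.
3. Take the first active $i$ with $w_i^+>w_i$. If $w_i|y_i-x_i^\top\tilde\theta|>\gamma^2U$, make $i$ inactive and leave its term in $V$ unchanged. Otherwise make an *assignment*: set $w_i=w_i^+$ and draw $\tilde y_i$ uniformly from $[y_i-\gamma/w_i,\,y_i+\gamma/w_i]$.

**Runs.** A *run of size $m$* uses $J+1$ long blocks of $m$ observations and $J+1$ short blocks of $m'=\lfloor\sqrt{dm}/(200J)\rfloor$ observations. All blocks are disjoint and each is used once.

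The first short block is a pilot. Split it into $L$ groups of $\lfloor m'/L\rfloor$ observations. In group $l$, use the regressors alone to choose a nonsingular submatrix of the design of maximal size. Let $\theta^{(l)}$ solve the corresponding equations $y_i=x_i^\top\theta$, with the remaining coordinates zero. Let $\mathcal X$ be the intersection of the spans of the regressors of the $L$ groups, and let $R=1+\sqrt d\max_l\|\theta^{(l)}\|$.

The rest of the run takes $\mathcal X$ as its parameter space and ignores observations with $x\notin\mathcal X\setminus\{0\}$. In (4), such an observation leaves the measure unchanged. For $j=1,\dots,J$ do the following.

(a) Apply tests $1,\dots,j-1$ to the observations in a short block. If at least $N$ pass them all, apply the localization step to the first $N$ of these and call its output $\mathcal E_j$. Otherwise let $\mathcal E_j=\{\|\theta\|\le R\}$. Write $\mathcal E_j=\{\|\theta-c_j\|_{A_j}\le1\}$, with half–width $h_j$.

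(b) Apply the integration step to $\mathcal E_j$ and a long block, with output $(\tilde\theta^j,\tilde\Sigma^j)$. An observation passes *test $j$* if

$$\|x\|_{\tilde\Sigma^j}\le n^{-25}h_j(x)\qquad\text{and}\qquad|y-x^\top\tilde\theta^j|\le\beta Uh_j(x).\tag{5}$$

Finally, apply the integration step to $\mathcal E_*=\{\theta:\sum_j\|\theta-c_j\|_{A_j}^2\le2J\}$ and the last long block. The resulting vector is the run's *candidate*.

A run is abandoned if a step is undefined or if it uses more than $(nB)^{C_2}$ operations. Here $C_2$ is a large absolute constant and $B\in\{1,2,\dots,\infty\}$ is the input mentioned in the introduction. A run that never ends has no candidate.

**Selection.** For each $m\ge d$ that is a power of two, divide the first $\lfloor n/2\rfloor$ observations into as many disjoint segments of length $4Jm$ as possible. Perform a run of size $m$ on each segment. On the remaining $n_2$ observations compute

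$$\hat T(\theta,\theta')=\frac1{n_2}\sum_i\psi\Big(\frac{x_i^\top\theta-y_i}{x_i^\top(\theta-\theta')}\Big),$$

where a term with zero denominator counts as zero. The estimator $\hat\theta$ is the candidate $\theta$ that minimizes the maximum of $\hat T(\theta,\theta')$ over all candidates $\theta'$. If there is no candidate, $\hat\theta=0$.

## 3. Error Bound

Let $P$ be the distribution of an uncontaminated observation $(x,y)$.

**Assumption A.** *Under $P$, $u$ and $-u$ have the same conditional distribution given $x$, and $P(u=0)=0$.*

The errors may be discrete or multimodal, and their law may vary with $x$ in any measurable way. The regressors may be collinear. If $u$ has an atom at zero, one can add independent uniform noise on $[-\upsilon,\upsilon]$ to $y$. Theorem 1, applied to the perturbed law, then bounds (1) with $|u|+\upsilon$ in place of $|u|$.

Consider a sample of size $n$ from $P$ and the matrix with rows $(x_i^\top,y_i)$. Let $B_n(P)$ be the least positive integer $b$ such that, with probability at least $0.99$, all $u_i$ and all nonzero minors of this matrix have absolute values in $[2^{-b},2^b]$.

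**Assumption B.** $B\ge B_n(P)$.

Assumption B only says that the computation is not cut off too early. Under assumption A, $B_n(P)$ is finite, and $B=\infty$ is always allowed. If $x$, $y$ and $u$ have at most $b$ binary digits on either side of the point, then $B_n(P)=O\{d(b+\log d)\}$.

**Theorem 1.** *Let assumptions A and B hold, and let $P'$ be any distribution. Draw $n\ge2$ independent observations from $(1-\epsilon)P+\epsilon P'$. Then let at most $k$ of them be replaced in a way that may depend on the whole sample. With probability at least $1-1/n$,*

$$\Delta(\hat\theta)\le C\log^{12}n\,\bigg\{\sqrt{\frac{d(k+1)}n}+d\epsilon\bigg\},$$

*where $C$ is an absolute constant. The estimator uses neither $\epsilon$ nor $k$.*

A bound on $\Delta$ implies more familiar bounds. First, if $\sigma(x)$ is a conditional median of $|u|$, then

$$\mathbb E\min\Big\{1,\frac{|x^\top(\theta-\theta_0)|}{\sigma(x)}\Big\}\le4\Delta(\theta).$$

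So absent contamination the fitted values are accurate to about $\sqrt{d/n}$ in units of the *local* error scale. This is the order that generalized least squares attains in sample under normality when $\sigma(\cdot)$ is known. Here $\sigma(\cdot)$ is arbitrary and is never estimated.

Second, suppose that $P(x^\top t=0)<1$ for all $t\ne0$. Then $\Delta(\theta_0+t)$ is continuous in $t$, positive on the unit sphere, and concave and increasing along rays. Hence $\Delta(\theta)\ge c_P\min(1,\|\theta-\theta_0\|)$ for some $c_P>0$. Absent contamination, $\hat\theta$ thus converges at the rate $n^{-1/2}$ up to logarithms, even if the errors have no mass near zero.

The next result, which follows from a standard argument, shows that the rate is sharp.

**Theorem 2.** *For $n\ge d$ and any estimator $\check\theta$, there is a $P$ satisfying assumption A under which $\mathbb E\Delta(\check\theta)\ge c\sqrt{d/n}$ in uncontaminated samples. Here $c>0$ is an absolute constant.*

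## 4. Robustness

The contamination in theorem 1 can affect both regressors and regressand, and its size is unrestricted. The bound is linear in $\epsilon$, which is a finite sample counterpart of a bounded gross error sensitivity. In particular, gross errors do not change the order of the bound as long as $\epsilon\le1/\sqrt{nd}$.

The bound remains informative for contaminated fractions up to order $1/d$, apart from logarithms, even if the outliers are chosen after inspecting the sample. This is much less than the fraction tolerated by least median of squares (Rousseeuw, 1984) or by JPW. Hardt and Moitra (2013) give evidence of a computational barrier in the related problem of subspace recovery. We do not prove that the factor $d$ is necessary.

## 5. Scaling

JPW show that their scale constant has a material effect on performance. In (4) there is a separate scale for each observation, and it depends on earlier responses. One might hope that scales computed from the regressors would be enough. For the usual convex criteria they are not.

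**Theorem 3.** *Let $d=2$ and $p\ge1$. Let $\check\theta$ minimize $\sum_i\omega_i|y_i-x_i^\top\theta|^p$, where the $\omega_i\ge0$ are functions of $x_1,\dots,x_n$ that are not all zero. For every $n$, the supremum of $\mathbb E\Delta(\check\theta)$ over distributions with conditionally normal, mean zero errors is at least $1/16$.*

The proof uses a design with two pairs of nearly parallel regressor vectors. The right weights depend on which pair is the noisy one, and the design does not reveal this.

Our runs find the scales as follows. The localization step can stop only when its ellipsoid is within a power of $n$ of the noise for an appreciable share of its observations (lemma C5). Test $j$ discards those observations and keeps almost all of the ones whose noise is far smaller. After $J$ rounds, the half–width of $\mathcal E_*$ is at most a power of $n$ times the noise for almost the whole population. The last integration step closes that gap at a logarithmic cost.

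## 6. Computation

We count arithmetic operations on real numbers, comparisons, elementary functions and draws of standard random variables.

**Theorem 4.** *For finite $B$, computing $\hat\theta$ takes at most $(ndB)^C$ operations, where $C$ is an absolute constant.*

The limit on the length of a run makes this immediate. The substance is that the limit does not interfere with theorem 1, which is shown in appendix F. Every measure in (4) is log–concave, and every maximization in the localization step is a convex program.

## References Cited

Abernethy, J., C. Lee, A. Sinha, and A. Tewari (2014): "Online linear optimization via smoothing," *Conference on Learning Theory*.

Baby, D., A. Das, D. Nagaraj, and P. Netrapalli (2023): "Near optimal heteroscedastic regression with symbiotic learning," arXiv:2306.14288.

Boucheron, S., O. Bousquet, and G. Lugosi (2005): "Theory of classification: a survey of some recent advances," *ESAIM: Probability and Statistics*, 9, 323–375.

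Chen, S., F. Koehler, A. Moitra, and M. Yau (2021): "Online and distribution-free robustness: regression and contextual bandits with Huber contamination," *Foundations of Computer Science*.

Compton, S., and T. Schramm (2026): "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402.

Diakonikolas, I., J. Park, and C. Tzamos (2021): "ReLU regression with Massart noise," arXiv:2109.04623.

Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth (2015): "Preserving statistical validity in adaptive data analysis," *Symposium on Theory of Computing*.

Grötschel, M., L. Lovász, and A. Schrijver (1988): *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hardt, M., and A. Moitra (2013): "Algorithms and hardness for robust subspace recovery," *Conference on Learning Theory*.

Hartigan, J. (1969): "Using subsample values as typical values," *Journal of the American Statistical Association*, 64, 1303–1317.

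Hazan, E., A. Agarwal, and S. Kale (2007): "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, 69, 169–192.

Jun, S. J., J. Pinkse, and Y. Wan (2010): "$\sqrt n$–consistent robust integration–based estimation," working paper, The Pennsylvania State University.

Kalai, A., and S. Vempala (2005): "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences*, 71, 291–307.

Lovász, L., and S. Vempala (2007): "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms*, 30, 307–358.

Matoušek, J. (2002): *Lectures on Discrete Geometry*. Springer.

Paes Leme, R., C. Podimata, and J. Schneider (2022): "Corruption-robust contextual search through density updates," *Conference on Learning Theory*; extended version arXiv:2206.07528.

Robinson, P. (1987): "Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form," *Econometrica*, 55, 875–891.

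Rousseeuw, P. (1984): "Least median of squares regression," *Journal of the American Statistical Association*, 79, 871–880.

Rousseeuw, P., and M. Hubert (1999): "Regression depth," *Journal of the American Statistical Association*, 94, 388–402.

Yatracos, Y. (1985): "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, 13, 768–774.

## Appendix A. Basics

Throughout, $C$ and $c$ are positive absolute constants. In appendices A to C they do not depend on $C_0$. Since $\Delta\le1$, we may take $n$ larger than any absolute constant. We only analyze runs with $C_1dL^{16}\le m\le n$, where $C_1$ is large enough that $m'\ge2N$.

Write $a=|u|$ and $\lambda(e,a)=|e|/(|e|+a)$. By assumption A, the sign of $u$ is a fair coin given $(x,a)$. In appendices B and C all numerical approximations are taken to meet their tolerances. They depend only on the current state and on independent random numbers.

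We use four standard facts.

**(S1)** Linear images of log–concave laws are log–concave. A real log–concave variable $W$ with standard deviation $\sigma$ satisfies $\mathbb P(|W-\mathbb EW|>t\sigma)\le e^{1-t}$ and $\mathbb E|W|\ge c(|\mathbb EW|+\sigma)$ (Lovász and Vempala, 2007, section 5).

**(S2)** Let $Q_q$ be the empirical measure of $q\le n$ independent draws from $Q$. For a class of sets of VC dimension $O(d)$, with probability at least $1-n^{-2}$ all its members $A$ satisfy $|Q_q(A)-Q(A)|\le C\sqrt{dL/q}$ and $Q_q(A)\le2Q(A)+CdL/q$ (Boucheron, Bousquet, and Lugosi, 2005, sections 3 and 5). Boolean combinations of a bounded number of half spaces of $\mathbb R^{d+1}$ form such a class.

**(S3)** For any $N\ge2$ vectors $v_i$ there is a matrix $G$ with $O(\log N)$ rows such that $\|v_i\|/2\le\|Gv_i\|\le\|v_i\|$ for all $i$ (the Johnson–Lindenstrauss lemma; Matoušek, 2002, section 15.2).

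**(S4)** A family of $q$ quadratic polynomials in $v$ real variables takes at most $(Cq)^v$ sign vectors (Matoušek, 2002, section 6.2).

**Lemma A1.** *Let $\mu$ have a log–concave density $f$ in dimension at most $d$, with mean $\bar\theta$ and covariance matrix $\Sigma$. If $f(\theta_0)\ge e^{-Y}\sup f$, then $|x^\top(\bar\theta-\theta_0)|\le8(d+Y)\|x\|_\Sigma$ for all $x$.*

*Proof.* Let $\kappa=1/\{2(d+Y)\}$ and $A=\{\theta:|x^\top(\theta-\bar\theta)|\le2\|x\|_\Sigma\}$, so that $\mu(A)\ge3/4$. Log–concavity gives $f\{(1-\kappa)\theta+\kappa\theta_0\}\ge e^{-\kappa Y}f(\theta)$. The set $(1-\kappa)A+\kappa\theta_0$ therefore has measure at least $(1-\kappa)^de^{-\kappa Y}\mu(A)\ge3/8$. It must meet $A$, whence $\kappa|x^\top(\theta_0-\bar\theta)|\le4\|x\|_\Sigma$. □

**Lemma A2.** *Let $T$ be the expectation of $\hat T$ under $P$. For all $\theta,\theta'$,*

$$\Delta(\theta)/(3L)-7\Delta(\theta')-1/n\le T(\theta,\theta')\le3\Delta(\theta).$$

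*Proof.* Let $e=x^\top(\theta-\theta_0)$, $e'=x^\top(\theta'-\theta_0)$, $v=e-e'$, $\lambda=\lambda(e,a)$ and $\lambda'=\lambda(e',a)$. Given $(x,a)$, a summand of $\hat T$ has mean $\chi=0$ if $v=0$, and otherwise

$$\chi=\frac{\operatorname{sgn}(ev)}2\Big\{\psi\Big(\frac{a+|e|}{|v|}\Big)-\psi\Big(\frac{a-|e|}{|v|}\Big)\Big\}.$$

If $|e|\le a/2$, then $\psi'(z)\le1/z$ for $z>0$ gives $|\chi|\le|e|/(a-|e|)\le3\lambda$. If $|e|>a/2$, then $|\chi|\le1\le3\lambda$. This proves the upper bound.

If $|e'|\ge|e|/2$, then $\lambda\le2\lambda'$, so $\chi\ge-3\lambda\ge\lambda/(3L)-7\lambda'$. Otherwise $ev>0$ and $|e|/2\le|v|\le3|e|/2$, so $\chi\ge0$. If in addition $\lambda\ge1/n$, both arguments of $\psi$ lie in $[-2n,2n]$, where $\psi'(z)=1/\{L(1+|z|)\}$. Then $\chi\ge|e|/\{L(|v|+a+|e|)\}\ge\lambda/(3L)$. Take expectations. □

**Lemma A3.** *If the pilot block is drawn from $P$, then $\mathbb E\,P(x\notin\mathcal X)\le dL^2/m'$. With probability at least $1-d2^{-L}$, the projection of $\theta_0$ on $\mathcal X$ has norm at most $R$.*

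*Proof.* Among $q+1$ vectors, at most $d$ lie outside the span of the others. By exchangeability, a new $x$ lies outside the span of a group of size $q$ with probability at most $d/(q+1)$. Summing over the groups gives the first claim.

Condition on the regressors and let $v$ belong to an orthonormal basis of $\mathcal X$. Then $v^\top(\theta^{(l)}-\theta_0)$ is a fixed linear combination of the errors in group $l$. These $L$ variables are independent and symmetric. Hence $|v^\top\theta_0|>\max_l|v^\top\theta^{(l)}|$ has probability at most $2^{-L}$. □

Within a run we write $\theta_0$ for this projection, which has the same fitted values on $\mathcal X$.

## Appendix B. Integration

Let $\sigma_i(x)=\|x\|_{\Sigma_i}$ and $z_i(x)=|x^\top(\bar\theta_i-\theta_0)|+\sigma_i(x)$. By (3), $|x^\top(\tilde\theta_i-\theta_0)|\le z_i(x)$. Here and in appendix D, ignored observations contribute zero to any expectation or probability that involves $z$ or $h$.

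**Lemma B1.** *Let $\theta_0\in\mathcal E$ and $\epsilon\sqrt{dm}\le1$. Apply the integration step to $m$ independent draws from $(1-\epsilon)P+\epsilon P'$. Then (i) for an independent observation from $P$,*

$$\mathbb E\big[\lambda\{z_I(x),a\}\,1\{z_I(x)\ge\delta h(x)\}\big]\le CL^2\sqrt{d/m},$$

*and (ii) with probability at least $1-1/n$, $z_I(x)\le n^3\sigma_I(x)$ for all $x\in\mathcal X$.*

*Proof.* Let $\ell_i(\theta)=\eta[\rho\{(y_i-x_i^\top\theta)/s_i\}-\rho\{(y_i-x_i^\top\theta_0)/s_i\}]$, with $\ell_i=0$ for ignored observations. Put $V_i=\ell_1+\dots+\ell_i$ and

$$Y_i=\log\int e^{-V_i}d\mu_0+1+d\log(2m/\delta).$$

For any $\theta^*\in\mathcal E$, the set $\theta^*+\{\delta/(2m)\}(\mathcal E-\theta^*)$ has $\mu_0$–measure at least $\{\delta/(2m)\}^d$. On that set $V_i\le V_i(\theta^*)+1$, because $s_j\ge\delta h(x_j)$. Hence $Y_i\ge-\min_{\mathcal E}V_i\ge-V_i(\theta_0)=0$. Lemma A1 now gives

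$$z_i(x)\le9(d+Y_i)\sigma_i(x).\tag{6}$$

Under $\mu_{i-1}$ the variable $W=x_i^\top(\theta-\theta_0)/s_i$ is log–concave with variance at most one, and $\ell_i$ is an $\eta$–Lipschitz function of it. As $\eta$ is small, (S1) yields

$$Y_i-Y_{i-1}=\log\int e^{-\ell_i}d\mu_{i-1}\le-\int\ell_i\,d\mu_{i-1}+C\eta^2.$$

For a gross error, $|\int\ell_i\,d\mu_{i-1}|\le9\eta(d+Y_{i-1})$ by (6). For an observation from $P$, averaging $\int\ell_i\,d\mu_{i-1}$ over the sign of $u_i$ gives $\eta b_i$, where

$$b_i=\int\Gamma(W)\,d\mu_{i-1}\ge0,\qquad\Gamma(w)=\tfrac12\{\rho(A+w)+\rho(A-w)\}-\rho(A),\qquad A=a_i/s_i.$$

Let $\bar b_i$ be the expectation of $b_i$ when observation $i$ is drawn from $P$. Since $\epsilon\eta\le1/m$ and $\epsilon\le1/2$,

$$\mathbb EY_i\le\mathbb EY_{i-1}-\eta\bar b_i/2+Cd/m+9(d+\mathbb EY_{i-1})/m.\tag{7}$$

Drop $\bar b_i$ and iterate from $Y_0\le CdL$. This gives $\mathbb EY_i\le CdL$ for all $i\le m$, so (ii) follows from (6) and Markov's inequality. Summing (7) and using $Y_m\ge0$ then gives

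$$m^{-1}\sum_i\bar b_i\le CL\sqrt{d/m}.\tag{8}$$

Write $z=z_{i-1}(x_i)$ and suppose that $z\ge\delta h(x_i)$, so that $s_i\le3z$. By (S1), $\int|W|\,d\mu_{i-1}\ge cz/s_i\ge w_0$ for an absolute $w_0\in(0,1]$. If $A<e^L-2$, then $\psi'\ge1/\{L(2+A)\}$ on $[A-1,A+1]$, so $\Gamma(w_0)\ge w_0^2/\{2L(2+A)\}$. The function $\Gamma$ is even and convex, and it vanishes at zero. Jensen's inequality thus gives

$$b_i\ge\frac{\Gamma(w_0)}{w_0}\int|W|\,d\mu_{i-1}\ge\frac{cz}{L(2s_i+a_i)}\ge\frac{c\,\lambda(z,a_i)}L.$$

If instead $A\ge e^L-2$, then $z\le3h(x_i)$ gives $\lambda(z,a_i)\le3/(\delta A)\le1/n$. Together with (8), this proves (i). □

## Appendix C. Localization

In this appendix $\|\theta_0\|\le R$. The $N$ observations are independent draws from a law $Q$ that satisfies assumption A and has $x\in\mathcal X\setminus\{0\}$.

Call an assignment *quiet* if the new weight satisfies $w_ia_i\le\gamma^2$, and *loud* otherwise. We analyze an *ideal* process, which differs from the actual one in two ways.

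- In step 3, $|y_i-x_i^\top\tilde\theta|$ is replaced by $a_i$.
- In a quiet assignment, $\tilde y_i$ is centered at $x_i^\top\theta_0$ rather than at $y_i$.

In the ideal process a loud assignment is the last one that an observation receives. The sign of $u_i$ is not used before then.

Let $t=\theta-\theta_0$ and $\tilde u_i=\tilde y_i-x_i^\top\theta_0$. For a given state define

$$F(z)=\max_{\theta\in K}\{z^\top t-V(\theta)+V(\theta_0)\},\qquad\Phi=\mathbb E_\zeta F(\zeta).$$

The function $F$ is convex, with $\nabla F(z)=\theta(z)-\theta_0$ almost everywhere. So $\bar\theta-\theta_0$ and $H$ are the gradient and Hessian of $z\mapsto\mathbb E_\zeta F(z+\zeta)$ at zero.

We can represent $\zeta$ as $\sqrt\tau g_0/(LR)+\sum_i\kappa_iw_ix_i$, where $\kappa_i=\sqrt\tau g_i/L$ and $g_0,g_1,\dots,g_N$ are independent standard normal. Then

$$F(\zeta)=\max_{\theta\in K}\Big[\frac{\sqrt\tau}{LR}g_0^\top t-\sum_iw_i\big\{|\tilde u_i-x_i^\top t|-|\tilde u_i|-\kappa_ix_i^\top t\big\}\Big].\tag{9}$$

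Let $\bar\kappa_i$ be $\kappa_i$ clipped to $[-1,1]$. Since $\mathbb E\exp(\sqrt\tau|g_i|)<\infty$, we have $\mathbb E|\kappa_i-\bar\kappa_i|\le Ce^{-L}$. Define $\Phi^\circ$ like $\Phi$, except that for every $i$ whose latest assignment was quiet, the summand in (9) is replaced by

$$w_i\big\{|x_i^\top t|-\bar\kappa_ix_i^\top t\big\}\ge0.\tag{10}$$

Both $\Phi$ and $\Phi^\circ$ are nonnegative when $\theta_0\in K$. The ideal process *fails*, and is halted, as soon as $\Phi^\circ>n^4$.

Let $f$ be the number of $i$ with $w_ia_i>\gamma^2/2$ when the process ends. This counts every inactive observation and every observation that received a loud assignment.

**Lemma C1.** *In the ideal process, (i) at all times $\theta_0\in K$, $\|t\|_M\le3\Lambda$ on $K$, and $|\Phi-\Phi^\circ|\le1$. Before failure, (ii) step 1 yields $\|\tilde\theta-\theta_0\|_M\le\Lambda-1$, (iii) step 2 yields $\operatorname{tr}(MS)\le4L^2\Phi+2L^3d$, and (iv) observation $i$ receives at most $3+\log^+(n^3R\|x_i\|/a_i)$ assignments.*

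*Proof.* We prove (i) and (ii) together by induction. The first two claims in (i) hold initially, and they imply $w_i|x_i^\top t|\le3\Lambda$ on $K$. A quiet term has $w_i|\tilde u_i|\le\gamma$. Hence $|\Phi-\Phi^\circ|\le N(2\gamma+C\Lambda e^{-L})\le1$.

Gaussian integration by parts gives $M^{1/2}(\bar\theta-\theta_0)=L\,\mathbb E\{F(\zeta)g/\sqrt\tau\}$. Also $0\le F(\zeta)\le3\Lambda(N+\|\zeta\|_{M^{-1}})$. For a unit vector $v$, splitting at $|v^\top g|=n$ shows that $\mathbb E\{F(\zeta)|v^\top g|\}\le n\Phi+1$. Before failure, therefore,

$$\|\tilde\theta-\theta_0\|_M\le1+L(n\Phi+1)\le\Lambda-1.$$

So step 1 keeps $\theta_0$ in $K$ and leaves $\|t\|_M\le2\Lambda$ on $K$. An assignment at most doubles $M$, because $w_i^+\|x_i\|_{M^{-1}}\le1$. This completes the induction.

For (iii), let $\phi(s)=\mathbb E\{F(\zeta)\mid\tau=s\}\ge0$. The heat equation and integration by parts against the density $e^{1-s}$ of $\tau$ give

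$$\frac{\operatorname{tr}(MH)}{2L^2}=\mathbb E\phi'(\tau)=\mathbb E\phi(\tau)-\phi(1)\le\Phi.$$

For (iv), note that (iii) implies $S\preceq n^6M^{-1}\preceq n^6R^2I$. The first weight of $i$ thus exceeds $2^{-L}/(n^3R\|x_i\|)$. Each further assignment multiplies it by at least $2^L$, and is made only if the current weight is at most $1/a_i$. □

**Lemma C2.** *The ideal process fails with probability at most $n^{-2}$. At its end, $\mathbb E\Phi^\circ\le C(d+\mathbb Ef)$.*

*Proof.* Condition on all $(x_i,a_i,r_i)$. By lemma C1(iv) the number of steps is then bounded. Initially $\Phi^\circ\le C\sqrt d$. Shrinking $K$ cannot raise $\Phi^\circ$, and making an observation inactive does not change it. A quiet assignment increases the nonnegative term (10), so it cannot raise $\Phi^\circ$ either.

We claim that a loud assignment raises $\Phi^\circ$ by at most $C$ in conditional expectation. By lemma C1(i) it suffices to show this for $\Phi$.

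Let $F,\zeta,M,H$ refer to the state before the assignment, and let $v=w_i^+x_i$. Step 2 guarantees

$$v^\top Hv\le1,\qquad v^\top M^{-1}v\le L^{-3}.\tag{11}$$

In particular $|v^\top t|\le2\Lambda$ on $K$. The old weight is at most $2^{-L}w_i^+$, so the old summand of $i$ in (9) is at most $2^{1-L}\Lambda(1+|\kappa_i|)$ in absolute value.

The sign $\xi$ of the new $\tilde u_i$ is a fair coin given the past. Represent the new perturbation with $\kappa'=\sqrt\tau g'/L$, for a new standard normal $g'$. By convexity the new summand is at least $-(\xi+\kappa')v^\top t$. Clipping $\kappa'$ costs at most $C\Lambda e^{-L}$. So the conditional expectation of the new $\Phi$ is at most

$$1+\mathbb EF(\zeta+\omega v),\qquad\omega=\xi+\bar\kappa'.$$

Given $\tau$, the variable $\omega$ is symmetric, independent of $\zeta$, and bounded by 2.

Fix $\tau$ and write $\zeta=\zeta_\perp+Zv$, where $Z$ is independent of $\zeta_\perp$ and normal with mean zero and variance $\nu=\tau/(L^2v^\top M^{-1}v)$. By (11), $\nu\ge L$. The function $z\mapsto\mathbb E\{F(\zeta_\perp+zv)\mid\tau\}$ is convex and $2\Lambda$–Lipschitz. Its second derivative is therefore a positive measure $\pi$ of mass at most $4\Lambda$. If $p_\nu$ is the density of $Z$, then $\varphi(s)=\mathbb E\{F(\zeta+sv)\mid\tau\}$ satisfies

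$$\varphi''(s)=\int p_\nu(z-s)\,\pi(dz).$$

Let $|s|\le2$. For $|z|\le\nu/2$ we have $p_\nu(z-s)\le e\,p_\nu(z)$, and for $|z|>\nu/2$ we have $p_\nu(z-s)\le e^{1-\nu/8}$. Hence $\varphi''(s)\le e\varphi''(0)+1$. Moreover $\mathbb E\varphi''(0)=v^\top Hv\le1$. In a Taylor expansion the linear term has mean zero, so $\mathbb EF(\zeta+\omega v)\le\Phi+2(e+1)$. This proves the claim.

It follows that $\Phi^\circ+C(N-\text{number of loud assignments so far})$ is a nonnegative supermartingale, starting below $Cn$. The maximal inequality gives the first statement and optional stopping gives the second. □

**Lemma C3.** *The actual and ideal processes can be coupled so that, except with probability $3\gamma N$, they agree until the ideal one ends.*

*Proof.* Condition on the data and the grids, and couple step by step. At a quiet assignment with weight $w$, the two laws of $\tilde y_i$ differ by $wa_i/(2\gamma)$ in total variation. The sum of these numbers over all $w\in\mathcal G_i$ with $wa_i\le\gamma^2$ is at most $\gamma$.

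In step 3, lemma C1(ii) gives $w_i|x_i^\top(\tilde\theta-\theta_0)|\le2^{-L}\Lambda\le\gamma^3$. The two comparisons with $\gamma^2U$ thus disagree with probability at most $2\gamma$. They can disagree only if $w_ia_i\in[\gamma^2/4,2\gamma^2]$. This holds for at most one element of $\mathcal G_i$, and each element is used in at most one comparison. Sum over $i$. □

The next lemma holds uniformly in $S$, with no bound on its eigenvalues.

**Lemma C4.** *With probability at least $1-1/n$, for every positive definite $S$ at least $N/(2L)$ indices $i$ have some $w\in\mathcal G_i$ with $1/16\le w\|x_i\|_S\le1$.*

*Proof.* Condition on the regressors. Given $S$, (S3) supplies a matrix $G$ with $O(L)$ rows such that $q_i=\|Gx_i\|$ lies in $[\|x_i\|_S/2,\|x_i\|_S]$.

Among the vectors $x_i/q_i$ choose a basis of their span with the largest absolute determinant, and let $\mathcal I$ index it. Write $x_i=\sum_{j\in\mathcal I}c_{ij}x_j$. Cramer's rule gives $|c_{ij}|q_j\le q_i$, and the triangle inequality gives $q_i\le\sum_j|c_{ij}|q_j$. So for each $i$ there is a first pair $(j,l)$, with $j\in\mathcal I$ and $l$ an integer in $[0,\log_2d]$, for which

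$$2^l|c_{ij}|q_j\le q_i<2^{l+1}|c_{ij}|q_j.$$

Set $e_i=l+\lfloor\log_2|c_{ij}|\rfloor+\lfloor\log_2q_j\rfloor$. Then $2^{e_i}\le\|x_i\|_S<2^{e_i+4}$.

We count the possible vectors $(e_i\bmod L)_{i\le N}$ as $S$ varies. There are at most $(N+1)^d$ choices of $\mathcal I$, which fixes the $c_{ij}$. The pairs $(j,l)$ are then determined by the signs of $O(Nd^2)$ quadratic polynomials in the $O(dL)$ entries of $G$. The residues of $\lfloor\log_2q_j\rfloor$ for $j\in\mathcal I$ allow at most $L^d$ choices. By (S4) the total is at most $\exp(CdL^2)$.

If $r_i\equiv-e_i-4\pmod L$, then $w=2^{-e_i-4}$ has the required property. For a fixed vector of residues, the number of such $i$ is binomial with mean $N/L$. It falls below $N/(2L)$ with probability at most $\exp\{-N/(8L)\}$. Since $N\ge dL^4$, a union bound completes the proof. □

**Lemma C5.** *Unless the ideal process fails, its output $\mathcal E$ contains $\theta_0$. If $h$ is the half–width of $\mathcal E$, then*

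$$\mathbb E\big[Q\{a>\beta h(x)\}\,1\{\text{no failure}\}\big]\ge c/L^3.$$

*Proof.* The first claim is lemma C1(ii). When the process stops, every active $i$ has $w_i\ge w_i^+$. With probability at least $1/2$ there is no failure and the event of lemma C4 occurs. In that case lemma C1(iii) gives

$$\frac{N/(2L)-f}{256}\le\sum_iw_i^2\|x_i\|_S^2\le\operatorname{tr}(MS)\le4L^2(\Phi^\circ+1)+2L^3d.$$

Taking expectations and using lemma C2, we get $N/(4L)\le CL^2\,\mathbb Ef+CL^3d$. For large $C_0$ it follows that $\mathbb Ef/N\ge c/L^3$. Failure contributes at most $n^{-2}$ to this mean.

It remains to pass from the sample to $Q$. Since $w_i^2x_ix_i^\top\preceq M$, the observations counted by $f$ satisfy $a_i>\gamma^2\|x_i\|_{M^{-1}}/2$. A normal vector $v$ with mean zero and covariance matrix $M^{-1}$ has, with positive probability, both

$$|x_i^\top v|\le n\|x_i\|_{M^{-1}}\ \text{ for all }i\qquad\text{and}\qquad Q\big(|x^\top v|<\|x\|_{M^{-1}}/n\big)\le2/n.$$

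Fix such a $v$. The set $A=\{(x,a):a\ge\gamma^2|x^\top v|/(2n)\}$ is an intersection of two half spaces and contains those $f$ observations. On the event in (S2),

$$Q(A)\ge\frac f{2N}-\frac C{C_0L^3}.$$

Outside a set of $Q$–measure $2/n$, the points of $A$ satisfy $a\ge\gamma^2h(x)/(2n^2\Lambda)>\beta h(x)$. Take expectations and choose $C_0$ large. □

## Appendix D. Runs

**Lemma D1.** *Let assumptions A and B hold, $C_1dL^{16}\le m\le n$ and $\epsilon\sqrt{dm}\le1$. With probability at least $0.9$, a run of size $m$ on independent draws from $(1-\epsilon)P+\epsilon P'$ returns a candidate $\theta$ with $\Delta(\theta)\le CL^8\sqrt{d/m}$.*

*Proof.* Define an *ideal run* as follows. Its short blocks are drawn from $P$ and its localization steps are ideal. In (5) it uses $a$ in place of $|y-x^\top\tilde\theta^j|$. An approximation that misses its tolerance is replaced by the exact value. There is no limit on operations.

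The ideal run *fails*, and is halted, if $\|\theta_0\|>R$, if a localization step fails, or if an integration step violates lemma B1(ii). Until then every $\mathcal E_j$ contains $\theta_0$. By lemmas A3, B1 and C2, failure has probability at most $CJ/n$.

*Few observations pass all tests.* Let $p_j$ be the probability, given the history, that a new observation from $P$ is not ignored and passes the ideal tests $1,\dots,j-1$. Set $p_j=0$ after a failure. Let $Q_j$ be the law of an observation that passes. Ideal tests do not use the sign of $u$, so $Q_j$ satisfies assumption A.

If $p_j\ge2N/m'$, then at least $N$ observations pass with probability at least $1/2$. Given that they do, the first $N$ are independent draws from $Q_j$. Passing test $j$ requires $a\le\beta h_j(x)$. Lemma C5 thus shows that the conditional mean of $p_{j+1}$ is at most $(1-c/L^3)p_j$. If $p_j<2N/m'$, we still have $p_{j+1}\le p_j$. Together these give

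$$\mathbb Ep_{j+1}\le(1-c/L^3)\,\mathbb Ep_j+(c/L^3)\,2N/m'.$$

Since $J=C_0L^4$,

$$\mathbb Ep_{J+1}\le1/n+2N/m'\le CL^8\sqrt{d/m}.\tag{12}$$

*The final ellipsoid is narrow enough.* Let $\sigma^j$ and $z^j$ be the functions $\sigma_I$ and $z_I$ of the $j$–th integration step. An observation with $a\le n^{-26}h_j(x)$ passes the ideal test $j$ unless $\sigma^j(x)>n^{-26}h_j(x)$. In the latter case $z^j(x)\ge\max\{a,\delta h_j(x)\}$, so $\lambda\{z^j(x),a\}\ge1/2$. By lemma B1(i), the expected $P$–measure of such observations is at most $CL^2\sqrt{d/m}$.

The ellipsoid $\mathcal E_*$ contains $\theta_0$, and its half–width satisfies $h_*\le\sqrt{2J}\min_jh_j$. So $a\le n\delta h_*(x)$ implies $a\le n^{-26}h_j(x)$ for all $j$. Hence

$$\mathbb E\big[P\{a\le n\delta h_*(x)\}\,1\{\text{no failure}\}\big]\le\mathbb Ep_{J+1}+CJL^2\sqrt{d/m}\le CL^8\sqrt{d/m}.\tag{13}$$

*The candidate is accurate.* Let $z$ be the function $z_I$ of the last integration step. For $x\in\mathcal X\setminus\{0\}$, the candidate $\theta$ satisfies

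$$\lambda\{x^\top(\theta-\theta_0),a\}\le\lambda\{z(x),a\}\,1\{z(x)\ge\delta h_*(x)\}+1\{a\le n\delta h_*(x)\}+1/n.$$

Observations with $x=0$ have no loss, and those with $x\notin\mathcal X$ are covered by lemma A3. Lemma B1(i) and (13) give $\mathbb E[\Delta(\theta)1\{\text{no failure}\}]\le CL^8\sqrt{d/m}$. By Markov's inequality, the ideal run meets the bound of the lemma with probability at least $0.98$.

*The actual run usually equals the ideal one.* The short blocks contain a gross error with probability at most $\epsilon(J+1)m'\le0.01$. By lemma C3, the localization steps can be coupled except with probability $3\gamma NJ$.

When the first condition in (5) holds, lemma B1(ii) gives $|x^\top(\tilde\theta^j-\theta_0)|\le n^{-22}h_j(x)=\gamma\beta h_j(x)$. So each of the at most $nJ$ tests differs from its ideal version with probability at most $2\gamma$.

Finally, by lemma F1 below, a numerical tolerance or the limit on operations is violated with probability at most $0.02$. All these probabilities sum to less than $0.05$. □

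## Appendix E. Theorems

**Proof of theorem 1.** Let

$$m_0=\min\Big\{\frac1{d\epsilon^2},\ \frac n{16J(2k+L)}\Big\}.$$

Then

$$L^8\sqrt{d/m_0}\le CL^{11}\Big\{\sqrt{d(k+1)/n}+d\epsilon\Big\}.\tag{14}$$

If $m_0<2C_1dL^{16}$, the theorem follows from (14) and $\Delta\le1$. Otherwise let $m$ be the largest power of two not exceeding $m_0$. There are at least $2k+L$ runs of size $m$.

Consider these runs on the sample before the $k$ replacements. They are independent. By lemma D1 and Hoeffding's inequality, at least half of them meet the bound of that lemma, except with probability $n^{-2}$. That is more than $k$ runs, so one of them is untouched by the replacements. Hence some candidate $\theta^*$ has $\Delta(\theta^*)\le CL^8\sqrt{d/m_0}$.

The summands of $\hat T$ take values in $[-1,1]$. Their upper level sets are Boolean combinations of a bounded number of half spaces in $(x,y)$. Apply (S2) before the replacements and integrate over levels. Except with probability $n^{-2}$,

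$$D=\sup_{\theta,\theta'}|\hat T(\theta,\theta')-T(\theta,\theta')|\le C\sqrt{dL/n}+2\epsilon+4k/n.$$

By lemma A2 and the definition of $\hat\theta$,

$$\frac{\Delta(\hat\theta)}{3L}-7\Delta(\theta^*)-\frac1n\le\hat T(\hat\theta,\theta^*)+D\le\max_{\theta'}\hat T(\theta^*,\theta')+D\le3\Delta(\theta^*)+2D.$$

Now use (14) and $k/n\le\sqrt{k/n}$. □

**Proof of theorem 2.** Let $x$ be uniform on the coordinate vectors and let $u$ be an independent standard normal. Give the coordinates of $\theta_0$ independent fair signs and common magnitude $s=\sqrt{d/n}/2$.

Reversing one sign changes the law of the sample by a Kullback–Leibler divergence of $2s^2n/d=1/2$. By Pinsker's inequality this is at most $1/2$ in total variation. So $|\check\theta_j-\theta_{0j}|\ge s$ with probability at least $1/4$ for each $j$. The Bayes risk is therefore at least $\mathbb P(|u|\le1)\,s/\{4(s+1)\}$. □

**Proof of theorem 3.** Fix $n$, let $\theta_0=0$, and normalize the weights to sum to one. Let $x$ be uniform on the two pairs $(1,\pm\upsilon)$ and $(\pm\upsilon,1)$. One of the pairs carries at least half of the weight with probability at least $1/2$. After exchanging the coordinates if necessary, it is the second pair along a sequence $\upsilon\to0$. Give the errors standard deviation $\upsilon^2$ on the first pair and $1$ on the second.

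Let $A$ be the event $|\check\theta_1|+\upsilon|\check\theta_2|<\upsilon^{3/2}$. Outside $A$, one point of the first pair has a fitted value of magnitude at least $\upsilon^{3/2}$. Then $\Delta(\check\theta)\ge1/4-o(1)$.

On $A$ all fitted values are $O(\upsilon^{1/2})$. The first order condition for $\theta_2$ then gives $Z\,1_A\to0$ in probability, where $Z=\sum\omega_i|u_i|^{p-1}\operatorname{sgn}(u_i)$ and the sum is over observations at the second pair.

Given the regressors and the $|u_i|$, the probability that $|Z|$ is at least the magnitude of its largest term is at least $1/2$. So with probability at least $1/4$, we have $|Z|\ge\min|u_i|^{p-1}/(2n)$, where the minimum is over at most $n$ standard normal errors. Hence $\liminf\mathbb P(A^c)\ge1/4$. □

**Proof of theorem 4.** There are at most $n$ runs, each limited to $(nB)^{C_2}$ operations. The selection takes $O(dn^3)$ operations. □

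## Appendix F. Computation

**Lemma F1.** *Under the conditions of lemma D1, the approximations in section 2 can be computed so that the following holds with probability at least $0.98$. Until the ideal run ends, all tolerances are met, and an actual run that follows the same path uses at most $(nB)^{C_2}$ operations.*

*Proof.* Allow the $q$–th approximation in a run an error probability of $0.001/q^2$. These probabilities sum to less than $0.01$. We show that each approximation costs a polynomial in $n$ and $q$.

In the integration step, map $\mathcal E$ to the unit ball. The logarithm of the density of $\mu_i$ is then concave, explicit up to a constant, and Lipschitz with constant at most $n/\delta$. Such a density can be sampled to any total variation accuracy $\varsigma$ in time polynomial in $n$ and $1/\varsigma$ (Lovász and Vempala, 2007). By (S1) and Chebyshev's inequality, the mean and twice the covariance matrix of polynomially many draws satisfy (3).

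In the localization step, work in coordinates in which $M=I$. Let $c$ be the latest $\tilde\theta$, or zero at the start. The set $K$ is an intersection of at most $q+1$ ellipsoids and lies within distance $2\Lambda$ of $c$. By lemma C1(ii), and because $M$ only increases, $K$ contains the unit ball around $\theta_0$. The ellipsoid method (Grötschel, Lovász, and Schrijver, 1988) therefore evaluates

$$F_c(z)=\max_{\theta\in K}\{z^\top(\theta-c)-V(\theta)+V(c)\}$$

to inverse polynomial accuracy in polynomial time. We have $|F_c(z)|\le2\Lambda(N+\|z\|)$, and Gaussian integration by parts gives

$$\bar\theta-c=L\,\mathbb E\{F_c(\zeta)g/\sqrt\tau\},\qquad H=L^2\,\mathbb E\{F_c(\zeta)(gg^\top-I)/\tau\}.$$

Both integrands have second moments polynomial in $n$. Monte Carlo averages of polynomial length thus give $\tilde\theta$, and a symmetric $\tilde H$ with $\|\tilde H-H\|\le1$. Take $S=\tilde H+\tfrac32L^3I$.

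It remains to count the steps. The short blocks contain at most $n$ observations from $P$. By assumption B, with probability at least $0.99$ their errors and nonzero minors have absolute values in $[2^{-B},2^B]$. Then $\|x_i\|\le\sqrt d\,2^B$ and $a_i\ge2^{-B}$, and Cramer's rule gives $R\le1+d\,2^{2B}$. By lemma C1(iv), each localization step makes at most $CN(B+L)$ passes. The run therefore involves a number of approximations that is polynomial in $n$ and $B$. The claim follows for large enough $C_2$. □
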